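# Approximating the relaxed maximum probability shortest path problem: tight bounds under the randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum probability shortest path problem asks for a path that satisfies $K$ independent Gaussian resource constraints with the largest joint probability. We study its continuous relaxation. Let $P^*$ be the optimum over the flows that meet every constraint in expectation. Treating the constraints individually guarantees probability $(P^*)^K$. We obtain $(P^*)^{O(K/\log K)}$ in polynomial time. Under the randomized Exponential Time Hypothesis this exponent is optimal up to a constant factor, even on series-parallel graphs with independent arcs. Under the same hypothesis we determine by how much the noise must be reduced before an algorithm can reach a fixed attainable level $p>1/2$. The factor has order $\sqrt{\log K}$ in polynomial time, and tends to $\delta^{-1/2}$ if the running time may be multiplied by $2^{O(K^\delta)}$, where $0<\delta<1$. Over general polytopes, the exponent $K^{1-\eta}$ is NP-hard to attain for every $\eta>0$.

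*Keywords:* Stochastic programming; Joint chance constraints; Resource constrained shortest path; Hardness of approximation

## 1. Introduction

The resource constrained shortest path problem is NP-hard already with one resource [10]. With many resources, the limits can be met within a polylogarithmic factor in quasi-polynomial time [15], and a nearly matching hardness result is known [2]. These difficulties come from integrality, since the continuous relaxation is a linear program. Random consumptions add a second difficulty. One Gaussian resource leads to a quasi-convex problem [20], but several resources lead to a joint chance constraint, a model introduced by Miller and Wagner [17]. Even the relaxation is then nonconvex.

Henrion and Strugarek [12] proved convexity above a probability level that depends on the data; see [14,24] for later work. Below that level one uses approximations. The simplest divides the risk equally among the constraints [18], and Chen et al. [3] and Cheng and Lisser [4] proposed refinements. The closest complexity result we know is due to Xie et al. [23], who proved in a distributionally robust model that the best division of the risk is NP-hard to find. It leaves open whether a nearly best division can be found.

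Cheng and Lisser [5] introduced the maximum probability version of the stochastic resource constrained shortest path problem (SRCSP). They observed that treating the $K$ constraints individually can report probability $p$ when the joint probability is $p^K$. They built a convex relaxation to reduce this gap, and it did so in their experiments. We ask how far *any* efficient method can reduce it.

We use two measures for the continuous problem. An algorithm has *exponent* $\rho$ if it finds a point of probability at least $(P^*)^\rho$. It has *noise factor* $\rho$ if, whenever a fixed level $p\in(1/2,1)$ is attainable, it finds a point that attains $p$ after all standard deviations are divided by $\rho$. With $N$ the input length and $0<\delta<1$ fixed, our results are as follows.

| Running time | Best exponent | Best noise factor |
|---|---|---|
| $N^{O(1)}$ | order $K/\log K$ | order $\sqrt{\log K}$ |
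| $2^{O(K^\delta)}N^{O(1)}$ | order $K^{1-\delta}$ | $\delta^{-1/2}$ as $K\to\infty$ |

The upper bounds are unconditional. The lower bounds assume the randomized Exponential Time Hypothesis and hold for series-parallel graphs, nonnegative means and diagonal covariance matrices. So, under that hypothesis, polynomial-time methods can improve the individual treatment by only a logarithmic factor in the exponent and a constant factor in the noise. For general polytopes we also prove that exponent $K^{1-\eta}$ and every constant noise factor are NP-hard to attain.

The main work is in the lower bounds. They rest on a gap for the least number of true inputs that satisfy a monotone formula or circuit. The classical hardness factors for this problem and its relatives are below every power of the instance size [1,6,11]. We need to separate $O(\log K)$ true inputs from $K/2$, out of $K$.

Several earlier ideas enter the construction. Umans [22] used dispersers to obtain polynomial gaps for monotone functions whose description need not be monotone. Marx [16] used a conjunction over hash functions to prove parameterized inapproximability for monotone circuits. Recursive list recovery comes from group testing [19], and our random hash functions follow Siegel [21]. The new step is to carry out the whole recursive recovery in a small monotone formula or circuit, which can then be written with linear constraints.

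Section 2 formulates the problem. Section 3 gives the algorithms. Section 4 constructs the hard instances, and Section 5 derives the lower bounds. Section 6 concludes.

## 2. SRCSP formulation

Consider an acyclic digraph with arc set $A$, costs $c$ and cost limit $C$. Write $Mx=b$ for the equations of a unit flow from the source to the sink. The consumption vectors $\tilde a_k\sim\mathcal N(\mu_k,V_k)$, $k=1,\dots,K$, are independent, and $d_k$ are their limits. Put

$$\sigma_k(x)=(x^TV_kx)^{1/2},\qquad z_k(x)=\frac{d_k-\mu_k^Tx}{\sigma_k(x)},$$

and let $F$ be the standard normal distribution function. The continuous relaxation is

$$\text{(SRCSPJ)}\qquad P^*=\max_{x\in X}P(x),\qquad P(x)=\prod_{k=1}^KF(z_k(x)),$$

where

$$X=\{x\in[0,1]^A:\ Mx=b,\ c^Tx\le C,\ \mu_k^Tx\le d_k\ \text{for all }k\}.$$

SRCSP is its restriction to 0–1 points. We write JCC for the same maximization over an arbitrary polytope $X$, given by inequalities, which excludes $0$ and on which $\mu_k^Tx\le d_k$ for all $k$.

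**Assumptions.** The data are rational, $X$ is nonempty, $K\ge2$, and each $V_k$ is positive definite. The inequalities $\mu_k^Tx\le d_k$ express the assumption of [5] that each constraint holds with probability at least $1/2$. We fix a rational $p\in(1/2,1)$ and put $\varepsilon=\ln(1/p)$.

Define

$$h(z)=-\ln F(z),\qquad h_k(x)=h(z_k(x)),\qquad R(x)=\sum_kh_k(x),\qquad R^*=-\ln P^*.$$

Exponent $\rho$ means that the output $x\in X$ satisfies $R(x)\le\rho R^*$. Noise factor $\rho$ means that it satisfies $\sum_kh(\rho z_k(x))\le\varepsilon$ whenever $R^*\le\varepsilon$.

The function $h$ is decreasing, with $h(0)=\ln2$. For $z,a\ge0$,

$$h(z+a)\le e^{-a^2/2}h(z),\qquad h(z)\le e^{-z^2/2},\qquad h^{-1}(u)\sim\sqrt{2\ln(1/u)}\quad(u\to0).\tag{1}$$

The first inequality follows from the same inequality for $1-F$ and the convexity of $-\ln(1-u)$. It implies the second. The third statement is the usual Gaussian tail estimate.

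The randomized Exponential Time Hypothesis (rETH, cf. [13]) states that, for some $\varepsilon_0>0$, no bounded-error algorithm decides 3-SAT with $n$ variables in time $O(2^{\varepsilon_0n})$. Throughout, $\log$ has base two.

## 3. SRCSPJ through individual chance constraints

The algorithms of this section apply to JCC, and hence to SRCSPJ. They use a weighted form of the individual relaxation of [5]:

$$W(y)=\min_{x\in X}\max_k h_k(x)/y_k.$$

**Lemma 3.0.1.** *The following can be done in polynomial time.*

1. *Given rationals $\zeta_k\ge0$ and $\eta>0$, either find $x\in X$ with $z_k(x)\ge\zeta_k-\eta$ for all $k$, or establish that no $x\in X$ has $z_k(x)\ge\zeta_k$ for all $k$.*
2. *Given positive integers $y_k$, find $x\in X$ and the logarithm of a number $w$ with $\max_kh_k(x)/y_k\le w\le2W(y)$.*

**Proof.** The assumptions give a bound $\sigma_0=2^{-N^{O(1)}}$ with $\sigma_k\ge\sigma_0$ on $X$. Hence $0\le z_k\le2^{N^{O(1)}}$ there. For part 1, minimize the convex function $\max_k(\zeta_k\sigma_k(x)+\mu_k^Tx-d_k)$ over $X$ to accuracy $\eta\sigma_0/4$ by the ellipsoid method [7].

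For part 2, the condition $h_k(x)\le wy_k$ is equivalent to $z_k(x)\ge h^{-1}(\min\{wy_k,\ln2\})$. The function $\ln h$ can be evaluated in polynomial time, and $|(\ln h)'(z)|\le2(1+z)$. Thus $\ln W(y)$ lies in a known interval of at most exponential length, and polynomially many digits of the $z_k$ suffice. Bisection on $\ln w$, using part 1, gives the result. □

### 3.1. The exponent

We combine the weighted problem with the partitioning technique of Halldórsson [9]. Let $r$ be an integer with $1\le r\le K$.

**Algorithm 1** (*Grouped Allocation*).

- *Initialization:* Divide the resources into $r$ nonempty groups of size at most $\lceil K/r\rceil$.
- *Enumeration:* For all positive integers $j_1,\dots,j_r$ with sum at most $2r$, give weight $j_i$ to each resource of group $i$ and apply Lemma 3.0.1(2).
- *Output:* Return the point with the smallest $w$.

**Theorem 3.1.1.** *Algorithm 1 runs in time $4^rN^{O(1)}$ and has exponent $4\lceil K/r\rceil$.*

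**Proof.** There are $\binom{2r}{r}\le4^r$ weight vectors. Let $x^*$ be optimal, and let $g_i$ be the largest $h_k(x^*)$ in group $i$. Since $\sum_ig_i\le R^*$, the vector $j_i=\lceil rg_i/R^*\rceil$ is enumerated. It has $W(y)\le R^*/r$, so the smallest $w$ is at most $2R^*/r$. The returned point, with its own weights $y$, satisfies

$$R(x)\le w\sum_ky_k\le\frac{2R^*}{r}\cdot2r\lceil K/r\rceil.\qquad\square$$

The choices $r=\lceil\log K\rceil$ and $r=\lceil K^\delta\rceil$ give the exponents in the table.

### 3.2. The noise factor

**Theorem 3.2.1.** *For every fixed $\eta\in(0,1)$ there is $r_0=r_0(p,\eta)$ such that, for integers $r_0\le r\le K$, noise factor*

$$\rho=(1+\eta)^2\sqrt{\ln K/\ln r}$$

*is attainable in time $K^{4r}N^{O(1)}$.*

**Proof.** Enumerate the sets $S$ of at most $r$ resources, together with integers $1\le j_k\le r^2$ for $k\in S$ whose sum is at most $r^2+r$. There are at most $(Kr^2+1)^r\le K^{4r}$ choices. Put

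$$\zeta_k=h^{-1}(\varepsilon j_k/r^2)\quad(k\in S),\qquad \zeta_k=h^{-1}(\varepsilon/r)\quad(k\notin S).$$

All these numbers are at least $z_p=F^{-1}(p)>0$. Apply Lemma 3.0.1(1) to slightly smaller rationals, with enough accuracy that any point found satisfies $z_k(x)\ge\zeta_k/(1+\eta)$ for all $k$.

If $R(x^*)\le\varepsilon$, some choice succeeds: take $S=\{k:h_k(x^*)>\varepsilon/r\}$ and $j_k=\lceil r^2h_k(x^*)/\varepsilon\rceil$.

Now consider any successful choice. For $k\in S$ we have $\rho z_k(x)\ge(1+\eta)\zeta_k$. For $k\notin S$ and $r_0$ large, (1) gives $\rho z_k(x)\ge(1+\eta/2)\sqrt{2\ln K}$. Using (1) again,

$$\sum_kh(\rho z_k(x))\le e^{-\eta^2z_p^2/2}(1+1/r)\varepsilon+K^{-\eta}.$$

This is at most $\varepsilon$ when $r_0$ is large. □

Taking $r=r_0$ gives noise factor $O(\sqrt{\log K})$ in polynomial time. Taking $r=\lceil K^\delta/\log K\rceil$ gives any fixed factor above $\delta^{-1/2}$, for all large $K$, in time $2^{O(K^\delta)}N^{O(1)}$.

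## 4. Hard instances with joint probabilistic constraints

A small degenerate instance shows the mechanism. One resource has limit $2$, and there are two parallel arcs. The safe arc consumes exactly $2$, and the risky arc consumes a standard normal amount. If a fraction $u>0$ of the flow uses the risky arc, the mean slack is $2u$ and the standard deviation is $u$. The probability is therefore $F(2)$ however small $u$ is, whereas it is $1$ at $u=0$. Obtaining any slack incurs a fixed charge. A scale invariance of this kind also underlies the hardness result of [23].

### 4.1. From monotone circuits to resources

A *monotone circuit* has inputs $\xi_1,\dots,\xi_K$ and AND and OR gates. It is a *formula* if it is a tree, with inputs allowed to repeat at the leaves. We call $1,\dots,K$ *labels*. The circuit *accepts* a set of labels if it is true on the indicator vector of that set.

**Lemma 4.1.1.** *Given a nonconstant monotone circuit $\Psi$ and a positive integer $\omega_1$, one can construct in polynomial time an instance of JCC with $K$ resources, and a number $\zeta>0$ with $h(\zeta)\ge\varepsilon/(3\omega_1)$, such that:*

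1. *If $\Psi$ accepts a set of at most $\omega_1$ labels, then some 0–1 point $x\in X$ has $R(x)\le\varepsilon$.*
2. *From every $x\in X$ one can compute an accepted set $T(x)$ with $z_k(x)\le\zeta$ for all $k\in T(x)$.*

*The means are nonnegative and the covariance matrices are diagonal. If $\Psi$ is a formula, the instance can be taken to be one of SRCSPJ on a series-parallel digraph with zero costs.*

**Proof.** We first build a polytope in a unit cube, linear forms $v_k$ with nonnegative coefficients and values in $[0,1]$, and a number $\theta\in(0,1)$. They will have two properties:

- At every point, the set $T(x)=\{k:v_k(x)\ge\theta\}$ is accepted.
- For every accepted $T$, some 0–1 point has $v_k=0$ for all $k\notin T$.

Eliminate all constants from $\Psi$. For a formula with $L$ leaves, replace each leaf by an arc carrying its label, AND by series composition, and OR by parallel composition. A set is accepted exactly when it contains the labels of some source–sink path. Take the polytope of unit flows. Let $v_k$ be the total flow on arcs labelled $k$, divided by $L$, and let $\theta=1/(2KL)$. In a path decomposition of a flow, the paths that use a label outside $T(x)$ have total weight at most $KL\theta=1/2$. Some path therefore uses only labels of $T(x)$. Both properties follow.

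For a general circuit, make all gates binary and let $S$ be their number. Give every input and gate a variable in $[0,1]$, with $v_k$ the variable of input $k$. Bound an AND variable above by each of its arguments, and an OR variable by their sum. Fix the output variable at $1$, and put $\theta=2^{-S-1}$. By induction, if the $i$th gate in topological order is false on $T(x)$, its variable is at most $2^i\theta$. Hence $T(x)$ is accepted. Boolean evaluation gives the second property.

For each $k$, add nonnegative variables $u_k,\bar u_k$ with $u_k+\bar u_k=1$. In the graph these are two parallel arcs, placed in series with the rest. Arcs may be subdivided to make the graph simple. Let $m$ be the total number of variables.

Choose rationals $0<\zeta'<\zeta$ with

$$\frac{\varepsilon}{3\omega_1}\le h(\zeta)<h(\zeta')\le\frac{\varepsilon}{2\omega_1}.$$

Put $\eta=(\zeta-\zeta')/2$ and $\tau=\eta\theta/(m(\zeta+K))$. Define resource $k$ by

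$$\mu_k^Tx=\zeta\bar u_k+\eta v_k(x),\qquad d_k=\zeta+\eta\theta.$$

Its covariance matrix is diagonal, with entry $1$ at $u_k$ and $\tau^2$ elsewhere. Then

$$d_k-\mu_k^Tx=\zeta u_k+\eta(\theta-v_k(x)),\qquad \sigma_k(x)\ge u_k.\tag{2}$$

Let $X$ be the part of the polytope where these slacks are nonnegative. Part 2 follows at once from (2).

For an accepted set $T$, take the 0–1 point from the second property, with $u_k=1$ exactly for $k\in T$. By (2),

$$z_k(x)\ge\frac{\zeta-\eta}{1+m\tau}\ge\zeta'\quad(k\in T),\qquad z_k(x)\ge\frac{\eta\theta}{m\tau}=\zeta+K\quad(k\notin T).$$

In particular $x\in X$, so $X$ is nonempty. If $|T|\le\omega_1$, then (1) gives

$$R(x)\le\omega_1h(\zeta')+Ke^{-K^2/2}h(\zeta)\le\varepsilon.\qquad\square$$

### 4.2. Decoding with a monotone circuit

We encode a truth assignment by a few labels, in such a way that even a large set of labels contains few encodings. A monotone circuit then recovers the assignments encoded in its input and tests them.

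Let $\varphi$ be a nonempty 3-CNF formula with $n\le\ell\beta$ variables, where $\ell\ge2$ is a power of two. View an assignment as $\ell$ letters of $\beta$ bits each. Fix an integer $\Lambda\ge2^\beta$ and a prime $q$ with $\ell^2\Lambda^2<q\le2\ell^2\Lambda^2$.

A *block* is a dyadic interval of $\{0,\dots,\ell-1\}$, and $I_0$ is the whole interval. A *word on a block $I$* is a vector $w\in\mathbb F_q^\ell$ with entries in $\{0,\dots,2^\beta-1\}$ on $I$ and zeros elsewhere. If $I$ has halves $I',I''$, we write $w=w'+w''$ for the corresponding splitting.

The *queries* are the $\ell$ coordinate maps $\pi_i(w)=w_i$ and the $q$ fingerprints

$$f_\alpha(w)=\sum_{i=0}^{\ell-1}w_i\alpha^i,\qquad\alpha\in\mathbb F_q.$$

All queries are linear. Two distinct words have the same fingerprint for fewer than $\ell$ values of $\alpha$. The *profile* of $w$ is the Boolean array, indexed by a query $\pi$ and a value $v\in\mathbb F_q$, whose entry is true exactly when $\pi(w)=v$.

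A *labelling scheme* assigns $D$ labels $H_{I,1}(w),\dots,H_{I,D}(w)$ to every word on every nonsingleton block $I$. It comes with monotone circuits $E_{I,j,k}$ which, on the profile of such a word, are true exactly when $H_{I,j}(w)=k$.

For a set $T$ of labels, define lists $\mathcal L_I(T)$ recursively. For a singleton, the list contains every word on $I$. Otherwise,

$$\mathcal L_I(T)=\{w:\ w'\in\mathcal L_{I'}(T),\ w''\in\mathcal L_{I''}(T),\ H_{I,j}(w)\in T\text{ for all }j\}.$$

For $\omega_0<K$, call the scheme *$\omega_0$-sparse* if $|\mathcal L_I(T)|\le\Lambda$ for all blocks $I$ and all $T$ with $|T|\le\omega_0$.

**Theorem 4.2.1.** *From $\varphi$ and a labelling scheme one can construct a nonconstant monotone circuit $\Psi$ such that:*

1. *If $\varphi$ is satisfiable, $\Psi$ accepts a set of at most $\ell D$ labels.*
2. *If $\varphi$ is unsatisfiable and the scheme is $\omega_0$-sparse, $\Psi$ accepts no set of at most $\omega_0$ labels.*

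*The construction takes time polynomial in $q,K,D,|\varphi|$ and the sizes of the $E_{I,j,k}$. If these quantities are $K^{O(1)}$ and the $E_{I,j,k}$ are formulas, then $\Psi$ can be written as a formula in time $K^{O(\log\ell)}$.*

**Proof.** Fix $\alpha\in\mathbb F_q$, and call $f_\alpha(w)$ the *name* of $w$. We define gates $G^\alpha_I(u,\pi,v)$ that are intended to express, on input $T$, the statement

$$\text{some }w\in\mathcal L_I(T)\text{ has name }u\text{ and satisfies }\pi(w)=v.\tag{3}$$

For a singleton, (3) does not depend on $T$, and the gate is the corresponding constant. For any other block put

$$B^\alpha_I(u',u'',\pi,v)=\bigvee_{v'+v''=v}\Big(G^\alpha_{I'}(u',\pi,v')\wedge G^\alpha_{I''}(u'',\pi,v'')\Big),$$

$$Q^\alpha_I(u',u'')=\bigwedge_{j=1}^D\ \bigvee_{k=1}^K\Big(\xi_k\wedge E_{I,j,k}\big(B^\alpha_I(u',u'',\cdot,\cdot)\big)\Big),$$

$$G^\alpha_I(u,\pi,v)=\bigvee_{u'+u''=u}\Big(Q^\alpha_I(u',u'')\wedge B^\alpha_I(u',u'',\pi,v)\Big).$$

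We prove two claims by induction on the block. Both hold for singletons.

*Claim A. For every $\alpha$, statement (3) implies that $G^\alpha_I(u,\pi,v)$ is true.*

Let $w$ satisfy (3), and let $u',u''$ be the names of its halves, so that $u'+u''=u$. By induction and linearity, the array $B^\alpha_I(u',u'',\cdot,\cdot)$ is true wherever the profile of $w$ is true. By monotonicity, $E_{I,j,k}$ is true on this array for $k=H_{I,j}(w)$. These labels belong to $T$, so $Q^\alpha_I(u',u'')$ is true. The claim follows.

*Claim B. If $f_\alpha$ is injective on each of the lists $\mathcal L_J(T)$, the converse also holds.*

Suppose the gate is true through the pair $u',u''$. Then $B^\alpha_I(u',u'',\pi,v)$ is true. By induction, there are words $w'\in\mathcal L_{I'}(T)$ and $w''\in\mathcal L_{I''}(T)$ with these names, and by injectivity they are unique. Both claims for the halves now show that $B^\alpha_I(u',u'',\cdot,\cdot)$ is exactly the profile of $w=w'+w''$. Hence $\pi(w)=v$, and the truth of $Q^\alpha_I(u',u'')$ says that all labels $H_{I,j}(w)$ lie in $T$. So $w$ satisfies (3).

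For a clause $Z$ of $\varphi$, let $Y(Z)$ be the set of pairs $(i,v)$ such that letter $v$ in position $i$ makes a literal of $Z$ true. Define

$$\Psi=\Big(\bigwedge_{k=1}^K\xi_k\Big)\ \vee\ \bigwedge_{\alpha\in\mathbb F_q}\ \bigvee_{u\in\mathbb F_q}\ \bigwedge_{Z}\ \bigvee_{(i,v)\in Y(Z)}G^\alpha_{I_0}(u,\pi_i,v).\tag{4}$$

This circuit accepts the full set. It rejects the empty set, on which every gate $Q$ is false.

Suppose $w$ satisfies $\varphi$. Let $T$ consist of the labels of its restrictions to the $\ell-1$ nonsingleton blocks. Then $|T|\le\ell D$ and $w\in\mathcal L_{I_0}(T)$. By Claim A, the choice $u=f_\alpha(w)$ makes the conjunct of each $\alpha$ in (4) true. This proves part 1.

For part 2, let $|T|\le\omega_0$. The first term of (4) is false. There are fewer than $2\ell$ lists, each with at most $\Lambda$ words. So fewer than $2\ell\cdot(\Lambda^2/2)\cdot\ell<q$ values of $\alpha$ cause a collision within a list. Choose another $\alpha$, and suppose its conjunct is true through a name $u$. By Claim B, each clause is satisfied by a word of $\mathcal L_{I_0}(T)$ with name $u$. There is only one such word, so it satisfies $\varphi$, a contradiction.

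The displayed definitions use polynomially many gates. Under the additional assumptions, each $G^\alpha_I$ is a formula of size $K^{O(1)}$ in the inputs and in the gates $G^\alpha$ of the two halves. Substituting through the $\log\ell$ levels gives a formula of size $K^{O(\log\ell)}$. □

### 4.3. Two labelling schemes

**Lemma 4.3.1.** *Let $K=\Lambda=2^\beta$ with $\beta\ge8$, let $\ell\le K$, and let $g$ be an integer with $1\le g\le\beta$. In time $K^{O(1)}$ one can sample a scheme with $D=\lceil(\beta+4)/g\rceil$ that is $(K/2^g)$-sparse with probability at least $0.99$. Its circuits are formulas of size $K^{O(1)}$.*

**Proof.** Here $q\le2K^4$. Identify the labels with $\{0,1\}^\beta$. Choose tables $\Theta_{I,j}:\mathbb F_q^2\to\{0,1\}^\beta$ with independent uniform entries, and set

$$H_{I,j}(w)=\bigoplus_{\gamma\in\mathbb F_q}\Theta_{I,j}(\gamma,f_\gamma(w)).$$

Each bit of each summand, and also its complement, is an OR of at most $q$ entries of the profile. The parity of $q$ bits has an AND–OR formula of size $O(q^2)$ in the bits and their complements, and so does its negation. This gives the formulas $E_{I,j,k}$.

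For any $K$ distinct words on $I$, some fingerprint $f_\gamma$ is injective on them. Conditioning on the table entries for all other $\gamma$ shows that their $KD$ labels are independent and uniform.

Fix $T$ with $|T|\le K/2^g$ and a nonsingleton block $I$. Condition on the tables of its proper sub-blocks, and suppose both half-lists have at most $K$ words. There are then at most $K^2$ candidates for $\mathcal L_I(T)$. The probability that some $K$ of them have all their labels in $T$ is at most

$$\binom{K^2}{K}2^{-gDK}\le(eK)^K(16K)^{-K}=(e/16)^K.$$

If the scheme is not sparse, this event occurs for some $T$ at a minimal block whose list is too long. A union bound over $T$ and $I$ gives failure probability at most $K(e/8)^K<0.01$. □

The second scheme is deterministic. It uses the following expanders.

**Theorem 4.3.2** ([8]). *Fix $a>0$. For $2\le\Lambda\le2^n$ there is a map $\Gamma:\{0,1\}^n\times\{1,\dots,D\}\to\{1,\dots,K\}$, computable in time polynomial in $n$, with*

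$$D=O\big((n\log\Lambda)^{1+1/a}\big),\qquad K\le D^2\Lambda^{1+a},$$

*such that every set $U$ of at most $\Lambda$ strings has at least $D|U|/2$ distinct images $\Gamma(w,j)$, $w\in U$.*

**Lemma 4.3.3.** *Fix $\eta\in(0,1/2)$. For all large powers of two $n$, one can construct in time polynomial in $n$ a scheme with $\beta=1$, $\ell=n$ and $K,\Lambda=n^{O(1)}$ that satisfies $\ell D\le K^\eta$ and is $K^{1-\eta}$-sparse.*

**Proof.** Apply Theorem 4.3.2 with $a=\eta/2$ and $\Lambda=n^\lambda$, where $\lambda$ is a large integer constant. Set $H_{I,j}(w)=\Gamma(w,j)$. To obtain $E_{I,j,k}$, take a polynomial-size circuit for $\Gamma(w,j)=k$ and push its negations to the inputs. The resulting literals are entries of the profile.

For large $n$ we have $D\le n^{2+1/a}$. If $\lambda$ is large enough, it follows that $\Lambda/2\le K\le\Lambda^{1+\eta}$ and $nD\le K^\eta$. A list with more than $\Lambda$ words forces

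$$|T|\ge\Lambda/2>\Lambda^{1-\eta^2}\ge K^{1-\eta}.\qquad\square$$

## 5. Limits on improving the individual relaxation

Apply Theorem 4.2.1 to an $\omega_0$-sparse scheme, and then Lemma 4.1.1 with $\omega_1=\ell D$. The resulting instance has the following gap:

$$\begin{aligned}\varphi\text{ satisfiable}&\ \Longrightarrow\ \text{some 0–1 point }x\in X\text{ has }P(x)\ge p,\\ \varphi\text{ unsatisfiable}&\ \Longrightarrow\ \text{every }x\in X\text{ has }|T(x)|>\omega_0\text{ and }P(x)\le p^{\omega_0/(3\omega_1)}.\end{aligned}\tag{5}$$

Suppose $\varphi$ is satisfiable. An algorithm with exponent $\rho$ returns $x$ with $|T(x)|h(\zeta)\le\rho\varepsilon$. One with noise factor $\rho$ returns $x$ with $|T(x)|h(\rho\zeta)\le\varepsilon$. Also, (1) gives $\zeta\le\sqrt{2\ln(3\omega_1/\varepsilon)}$. Therefore the test $|T(x)|\le\omega_0$ decides $\varphi$ if the algorithm has

$$\text{exponent at most }\frac{\omega_0}{3\omega_1}\qquad\text{or}\qquad\text{noise factor at most }\frac{h^{-1}(\varepsilon/\omega_0)}{\sqrt{2\ln(3\omega_1/\varepsilon)}}.\tag{6}$$

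**Theorem 5.0.1.** *Assume rETH. The following statements hold for SRCSPJ, even for randomized algorithms and for series-parallel digraphs with zero costs, nonnegative means and diagonal covariance matrices.*

1. *No polynomial-time algorithm has exponent $o(K/\log K)$ or noise factor $o(\sqrt{\log K})$.*
2. *For fixed $0<\delta<1$, no algorithm running in time $2^{O(K^\delta)}N^{O(1)}$ has exponent $o(K^{1-\delta})$ or a constant noise factor below $\delta^{-1/2}$.*

**Proof.** Let $\varphi$ have $n$ variables, with $n$ large, and $O(n^3)$ clauses. We use the scheme of Lemma 4.3.1. Then $\Psi$ is a formula, and an instance of the stated kind is constructed in time $K^{O(\log\ell)}$, with an absolute constant in the exponent.

For part 1, let $\ell$ be a large constant power of two, and put $\beta=\lceil n/\ell\rceil$ and $K=2^\beta$. Constructing the instance and running an algorithm of time $N^a$, $a\ge1$, takes time $2^{O(an(\log\ell)/\ell)}$. We choose $\ell$ so that this is below $2^{\varepsilon_0n}$.

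With $g=1$ we have $\omega_1\le2\ell\log K$ and $\omega_0=K/2$. The first bound in (6) is then at least $K/(12\ell\log K)$. With $g=\lceil\beta/2\rceil$ we have $\omega_1\le3\ell$ and $\omega_0\ge\sqrt{K/2}$. By (1), the second bound in (6) is then $\Omega(\sqrt{\log K})$. Either of the excluded guarantees would thus decide 3-SAT with bounded error, contradicting rETH.

For part 2, let $\lambda$ be a large constant. Let $K=2^\beta$ be the largest power of two with $K^\delta\le n/\lambda$, and let $\ell$ be the least power of two with $\ell\beta\ge n$. Since $\delta<1$, we have $2\le\ell\le K$ for large $n$. The instance has size $2^{O(\log^2n)}$. An algorithm of time $2^{aK^\delta}N^a$ therefore takes time $2^{an/\lambda+o(n)}$, which is below $2^{\varepsilon_0n}$ for large $\lambda$.

With $g=1$ we have $\omega_0=K/2$ and

$$\omega_1\le2\ell\beta\le4n\le8\lambda K^\delta.$$

The two bounds in (6) are at least $K^{1-\delta}/(48\lambda)$ and $\delta^{-1/2}-o(1)$, respectively. This again contradicts rETH. □

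The gap (5) has a path on one side and all fractional flows on the other. It therefore also limits bounds that exploit integrality, such as the convex relaxation in [5].

**Corollary 5.0.2.** *Assume rETH, and let $U$ be any polynomial-time computable upper bound on the optimum of SRCSP. There is $\kappa>0$ such that, for infinitely many $K$, some instance with $K$ resources has*

$$U\ge p\qquad\text{and}\qquad P^*\le p^{\kappa K/\log K}.$$

**Proof.** Use the instances from part 1 above with $g=1$, and put $\kappa=1/(12\ell)$. If the conclusion failed, then by (5) the test $U\ge p$ would decide all sufficiently large formulas with bounded error. □

For general polytopes, the circuit need not be expanded into a formula, and a weaker hypothesis suffices.

**Theorem 5.0.3.** *Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm for JCC has exponent $K^{1-\eta}$ for a fixed $\eta>0$, and none has a constant noise factor. This holds with nonnegative means and diagonal covariance matrices.*

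**Proof.** Pad the number of variables of $\varphi$ to a power of two, and use Lemma 4.3.3 with a small parameter $\eta'$. The whole reduction is deterministic and polynomial. It has $\omega_1\le K^{\eta'}$ and $\omega_0=K^{1-\eta'}$. The bounds in (6) are at least $K^{1-2\eta'}/3$ and $\sqrt{(1-\eta')/\eta'}-o(1)$. Taking $\eta'$ small enough proves both statements. □

## 6. Conclusions

Under rETH, we have determined the approximability of the relaxed maximum probability shortest path problem as a function of the number of resources. In polynomial time the best exponent has order $K/\log K$, and the best noise factor has order $\sqrt{\log K}$. Both are attained by solving problems with individual chance constraints only. The labelled graphs in the proof of Theorem 5.0.1 also show that, under rETH, the minimum label path problem [11] with $K$ labels has no polynomial-time $o(K/\log K)$-approximation, even on series-parallel graphs.

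These are worst-case results. Our instances have variances of very different sizes, so they are consistent with the data-dependent convexity threshold of [12] and with the experiments of [5]. We leave open whether Theorem 5.0.3 holds for flow polytopes, and whether the randomness in Lemma 4.3.1 can be removed without weakening the bounds.
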